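# Answering Many Adaptively-chosen Estimators in Polynomial Time via Pinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** One dataset can support exponentially many adaptively-chosen analyses when its records come from a finite domain $\mathcal X$. Feldman and Steinke proved this for arbitrary estimators that read $t$ records, using roughly $t^{3/2}\sqrt{\log|\mathcal X|}\log k$ samples for $k$ estimators. Their algorithm stores a weight for every $t$-tuple, so it takes time $|\mathcal X|^t$. We ask whether the exponential dependence on $t$ is necessary, and show that it is not.

We give an algorithm with the same accuracy guarantee that treats the estimators as black boxes, runs in time polynomial in $|\mathcal X|$ and $t$, and needs only $O(t^2)$ further samples. If a reference distribution dominating the data can be sampled, the time is polynomial in $\log|\mathcal X|$. We also give a differentially private algorithm for exponentially many $t$-wise queries that runs in time polynomial in $|\mathcal X|$ and $t$.

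All three algorithms compress a distribution on $t$-tuples into a distribution on single records while preserving the progress made by multiplicative weights.

## 1 Introduction

An analyst rarely fixes a plan before looking at the data. One result suggests the next computation, and all of the computations use the same records. Guarantees proved for a procedure chosen in advance then cease to apply.

Dwork et al. [DFH+15] modeled this by placing an algorithm between the analyst and the data. The algorithm holds $n$ i.i.d. samples from an unknown distribution $P$ on $\mathcal X$. It must answer $k$ queries about $P$, each of which may depend on the earlier answers. We study the computation this requires when $k$ is very large and the queries are arbitrary estimators. Throughout, $N=|\mathcal X|\ge 2$.

### Previous Work

A statistical query asks for the mean of a bounded function of one record. The private multiplicative weights algorithm [HR10] answers $k$ such queries to constant accuracy from $O(\sqrt{\log N}\log k)$ samples, in time polynomial in $N$ per query [DFH+15, BNS+16]. Gribelyuk et al. [GLL+26] recently improved the dependence on the accuracy. If one-way functions exist, time polynomial in $n$ and $\log N$ permits only $O(n^2)$ queries [HU14, SU15]. Huh [Huh26] avoids this barrier for dense data distributions.

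Feldman and Steinke [FS17] let a query be any estimator $\phi:\mathcal X^t\to\mathbb R$. They require the answer $v$ to lie in the *interquartile interval* of the estimator on fresh data, that is,

$$P^t(\phi\le v)>\tfrac14\qquad\text{and}\qquad P^t(\phi\ge v)>\tfrac14. \tag{1}$$

Their efficient algorithm, and the later one of Blanc [Bla23], use about $t\sqrt k$ samples. For large $k$ they run private multiplicative weights on the domain $\mathcal X^t$. Apart from a mild dependence on the range of the estimators, this needs

$$n_{\rm FS}=t^{3/2}\sqrt{\log N}\,\log k$$

samples. It also needs time $N^t$, as does the same reduction applied to [GLL+26]. Since $t$ is the size of the dataset that an estimator reads, this is infeasible even when $N$ is small.

Queries on tuples can be exponentially more powerful than statistical queries [FG17], so they cannot simply be simulated by the latter. In differential privacy, multiplicative weights extends to convex minimization queries [Ull15], but the known methods for many unstructured queries enumerate datasets [DRV10, BNS+16]. Recent work on the cost of evaluating black-box statistics privately [SS26] concerns a single query. To our knowledge, every earlier algorithm for arbitrary estimators that runs in time $\mathrm{poly}(N,t)$ needs a number of samples polynomial in $k$ or in $N$.

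### Our Results

Our first theorem removes the exponential dependence on $t$. A parameter $\Gamma$ trades time against samples.

**Theorem 1.1.** *Let $t\in\mathbb N$, $k\ge t\log_2N$ and $\beta\in(0,1/2)$, and let $\Gamma$ be an integer with $1\le\Gamma\le t\log_2 N$. For*

$$n\ge n_0=O\!\left(\left(t^{3/2}\sqrt{\log N}\,\log(k/\beta)+\frac{t^2\log N}{\Gamma}\right)\log(1/\beta)\right),$$

*there is an algorithm that takes $n$ samples from any distribution $P$ on $\mathcal X$ and answers $k$ adaptively-chosen estimators $\phi_j:\mathcal X^t\to\mathbb R$. With probability at least $1-\beta$, every answer satisfies (1). The algorithm uses the estimators only as black boxes, and its expected total running time is*

$$2^\Gamma\,(k+N)\cdot\mathrm{poly}(t,\log N,\log(k/\beta)).$$

The table shows three settings for constant $\beta$. The running times omit factors polynomial in $t$, $\log N$ and $\log k$.

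| Algorithm | Samples, up to constants | Total time |
|---|---|---|
| [FS17] | $n_{\rm FS}$ | at least $N^t$ |
| $\Gamma=1$ | $n_{\rm FS}+t^2\log N$ | $k+N$ |
| $\Gamma=\lfloor\log_2N\rfloor$ | $n_{\rm FS}+t^2$ | $N(k+N)$ |
| $\Gamma=\lfloor\sqrt{t\log_2N}\rfloor$ | $n_{\rm FS}$ | $2^{\sqrt{t\log_2N}}(k+N)$ |

Thus polynomial time costs an additive $O(t^2)$ samples, however large $N$ and $k$ are. This term is absorbed whenever $t\le\log N\log^2k$.

**Large domains:** The polynomial dependence on $N$ can be replaced by a density ratio.

**Theorem 1.2.** *Suppose that the algorithm can sample from a distribution $\pi$ such that $P(x)\le C\pi(x)$ for all $x$, where $C\ge2$ is known. For $k\ge t\log_2C$, the accuracy guarantee of Theorem 1.1 can be met with*

$$n_0=O\!\left(\left(t^{3/2}\sqrt{\log C}\,\log(k/\beta)+t^2\right)\log(1/\beta)\right)$$

*samples from $P$, in total time $k\cdot\mathrm{poly}(C,t,\log N,\log(k/\beta))$.*

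For example, suppose that records have binary labels and unlabeled records are freely available. Attaching a random label gives $C=2$. Arbitrary procedures that train and evaluate a model on $t$ labeled records can then be chosen adaptively, and $O(t^{3/2}\log k+t^2)$ labels suffice to answer $k$ of them in polynomial time. Treating tuples as records would turn the ratio $2$ into $2^t$.

**Private query release:** The algorithms above may reveal some records. Our last algorithm is differentially private, and its accuracy is measured against the empirical distribution $P_s$ of an arbitrary dataset $s\in\mathcal X^n$.

**Theorem 1.3.** *Let $t,k\in\mathbb N$, $\alpha,\beta,\varepsilon\in(0,1)$ and $\delta\in(0,1/e)$. For*

$$n\ge n_0=O\!\left(\frac{\sqrt{\log N\log(1/\delta)}}{\alpha^2\varepsilon}\left(t^{3/2}\log k+t^3\log\frac{Nt}{\alpha\beta}\right)\right),$$

*there is an $(\varepsilon,\delta)$-differentially private algorithm that answers $k$ adaptively-chosen black-box queries $\phi_j:\mathcal X^t\to[0,1]$ in total time $(k+N)\cdot\mathrm{poly}(n)$. For every $s\in\mathcal X^n$, with probability at least $1-\beta$, every answer is within $\alpha$ of $\mathbb E_{Z\sim P_s^t}[\phi_j(Z)]$.*

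This also covers U-statistics, since sampling $t$ records with and without replacement differ by at most $t^2/n$ in total variation. For fixed queries it gives synthetic data.

**Corollary 1.4.** *Given $\phi_1,\dots,\phi_k:\mathcal X^t\to[0,1]$, one can output a distribution $Q$ on $\mathcal X$ within the privacy, sample and time bounds of Theorem 1.3. With probability at least $1-\beta$, every $\phi_j$ has means under $Q^t$ and $P_s^t$ that differ by at most $\alpha$.*

We do not know whether the terms $t^2$ and $t^3$ are optimal for polynomial-time algorithms.

### Techniques

Multiplicative weights maintains a distribution $\mu$ on $\mathcal X^t$, and each mistake lowers $\mathrm{KL}(P^t\|\mu)$ by a constant. No sampling method that uses only the queries can make this efficient. To see why, let $P$ be uniform on a random half $A$ of $\mathcal X$, and let $\phi$ accept the tuples of distinct elements of $A$. When $N\gg t^2$, an accurate $\mu$ is supported mostly on accepted tuples, yet finding one takes $\Omega(2^t)$ calls to $\phi$. Given one tuple of real data, however, $N$ calls identify $A$. The data must therefore help with the computation.

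We use a tuple $z$ to *pin* $\mu$: we average, over $i$, the conditional law of the $i$-th coordinate given the prefix $z_1,\dots,z_{i-1}$. The result $Q$ is a distribution on single records. If $z$ is fresh data then, in expectation, $Q^t$ is at least as close to $P^t$ as $\mu$ was. By pinning after every $\Gamma$ mistakes we keep $\mu$ within a factor $e^{O(\Gamma)}$ of a product distribution, and everything we need can be estimated by sampling.

The inequality behind this step is the chain-rule argument for progressive mixtures [Bar87, YB99]. Conditioning in order to approach a product distribution is familiar from correlation rounding [RT12]. Hybrid arguments with hard-wired examples turn many-sample tests into one-sample tests in learning by refutation [Vad17, KL18] and in outcome indistinguishability [DKR+21]. Opening fresh data after a failed verification is the idea of the `EffectiveRounds` algorithm [DFH+15].

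Hard-wiring examples is not private, so Theorem 1.3 needs another idea. The tuple $z$ need not consist of real records. We can build it one coordinate at a time by the method of conditional expectations. Although the objective is a sum of $t$ unbounded divergences, the part that depends on the next coordinate is the mean of a single bounded function. Each coordinate can therefore be chosen by the exponential mechanism.

## 2 Preliminaries

We write $\nu[f]$ for the mean of $f$ under $\nu$, and $\mathrm{KL}$ for relative entropy in nats. The prefixes of a tuple $z$ are $z_{<i}$ and $z_{\le i}$, and $yx$ denotes concatenation. A function has *width* $\Delta$ if its values lie in an interval of length $\Delta$. A real arithmetic operation, a random draw, or a call to any query received so far counts as one step.

We use the following standard update.

**Lemma 2.1.** *Let $\mu$ have full support, let $f$ have width $1$, and suppose that $\nu[f]-\mu[f]\ge a>0$. If $\mu'\propto\mu e^{4af}$, then $\mathrm{KL}(\nu\|\mu')\le\mathrm{KL}(\nu\|\mu)-2a^2$.*

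*Proof.* The decrease equals $4a\,\nu[f]-\ln\mu[e^{4af}]$. Hoeffding's lemma gives $\ln\mu[e^{4af}]\le4a\,\mu[f]+2a^2$. ∎

### 2.1 Adaptivity

The analyst may know $P$ and may choose each query as any randomized function of the earlier answers. Our only generalization tool is the following verifier.

**Theorem 2.2** ([FS17, Section 5.1]). *Let $K,\ell\in\mathbb N$ and $\beta\in(0,1/2)$. There is an algorithm that takes $O(t\sqrt{\ell\log(1/\beta)}\log(K/\beta))$ samples from $P$, accepts or rejects up to $K$ adaptively-chosen events $E\subseteq\mathcal X^t$, and stops after $\ell$ rejections. With probability at least $1-\beta$, every accepted event has $P^t(E)>1/4$ and every rejected event has $P^t(E)\le1/3$. Its time per event is linear in its number of samples.*

This is their verification theorem with $\rho=1/3$ and $\alpha=1/12$, applied to the estimator $1-\mathbf 1_E$ and the guess $0$.

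### 2.2 Differential Privacy

An interactive algorithm is $(\varepsilon,\delta)$-differentially private if, for every analyst, every set $B$ of transcripts, and all datasets $s,s'$ differing in one record, $\Pr_s[B]\le e^\varepsilon\Pr_{s'}[B]+\delta$. A function of the dataset has *sensitivity* $\Delta$ if changing one record changes it by at most $\Delta$.

**Theorem 2.3** ([DR14, Sections 3.4 and 3.6], [BS16]).

1. *(Exponential mechanism.) Given $N$ scores of sensitivity $\Delta$, one can select one with $(\varepsilon,0)$-privacy in time $O(N)$. With probability at least $1-\gamma$, it is within $2\Delta\ln(N/\gamma)/\varepsilon$ of the largest.*
2. *(AboveThreshold.) There is an $(\varepsilon,0)$-private algorithm that receives up to $K$ adaptively-chosen values of sensitivity $\Delta$, declares each to be below or above a threshold $\theta$, and stops at the first "above". Let $\tau=8\Delta\ln(2K/\gamma)/\varepsilon$. With probability at least $1-\gamma$, the values declared below are at most $\theta+\tau$, and any value declared above is at least $\theta-\tau$.*
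3. *(Composition.) An adaptive sequence of $(\varepsilon_j,0)$-private algorithms, with $V=\sum_j\varepsilon_j^2$, is $(V/2+\sqrt{2V\ln(1/\delta)},\delta)$-private.*

## 3 Pinning

Let $Q$ be a distribution on $\mathcal X$ with full support, let $H:\mathcal X^t\to\mathbb R$, and let $\mu\propto Q^te^H$. For a prefix $y\in\mathcal X^i$ with $0\le i\le t$, define

$$L(y)=\ln\mathbb E_{Y\sim Q^{t-i}}\left[e^{H(yY)}\right].$$

Under $\mu$, the conditional law of the next coordinate after $y$ is $\mu_y(x)=Q(x)e^{L(yx)-L(y)}$. For $z\in\mathcal X^t$ we set

$$\mathrm{pin}(\mu,z)=\frac1t\sum_{i=1}^t\mu_{z_{<i}}.$$

Fix any distribution $P$ on $\mathcal X$. Convexity of relative entropy gives

$$t\,\mathrm{KL}(P\|\mathrm{pin}(\mu,z))\le\sum_{i=1}^t\mathrm{KL}(P\|\mu_{z_{<i}}). \tag{2}$$

For $y\in\mathcal X^i$, let $R(y)=\mathrm{KL}(P^{t-i}\|\mu(\cdot\mid y))$, where $\mu(\cdot\mid y)$ is the conditional law of all the remaining coordinates. Thus $R(\emptyset)=\mathrm{KL}(P^t\|\mu)$, and $R$ vanishes on $\mathcal X^t$. For $i<t$, the chain rule gives

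$$\mathrm{KL}(P\|\mu_y)=R(y)-\mathbb E_{X\sim P}[R(yX)]. \tag{3}$$

We give two ways to choose $z$. The first uses fresh data.

**Lemma 3.1** (Random pinning). *We have $\mathbb E_{Z\sim P^t}\left[t\,\mathrm{KL}(P\|\mathrm{pin}(\mu,Z))\right]\le\mathrm{KL}(P^t\|\mu)$.*

*Proof.* By (3), the $i$-th term of (2) has expectation $\mathbb E[R(Z_{<i})]-\mathbb E[R(Z_{\le i})]$. The sum telescopes to $R(\emptyset)$. ∎

The second uses $P$ only through the scores

$$G(y)=\mathbb E_{Y\sim P^{t-i}}[H(yY)]-L(y)\qquad(y\in\mathcal X^i).$$

**Lemma 3.2** (Greedy pinning). *Suppose that $G(z_{\le i})\ge\max_{x\in\mathcal X}G(z_{<i}x)-\xi$ for all $i\le t$. Then*

$$t\,\mathrm{KL}(P\|\mathrm{pin}(\mu,z))\le\mathrm{KL}(P^t\|\mu)+t\xi.$$

*Proof.* For $y\in\mathcal X^i$ we have $\mu(y'\mid y)=Q^{t-i}(y')e^{H(yy')-L(y)}$. Hence

$$R(y)=(t-i)\,\mathrm{KL}(P\|Q)-G(y).$$

The first term depends only on the length of $y$, so the hypothesis implies

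$$R(z_{\le i})\le\min_xR(z_{<i}x)+\xi\le\mathbb E_{X\sim P}[R(z_{<i}X)]+\xi.$$

By (3), the $i$-th term of (2) is at most $R(z_{<i})-R(z_{\le i})+\xi$. Summing over $i$ completes the proof. ∎

When $H$ has small width, pinning can be done by sampling.

**Lemma 3.3.** *Let $H$ have width $\Delta$.*

1. *For any prefix $y$, a sample of $r=\lceil e^{2\Delta}\xi^{-2}\ln(2/\gamma)\rceil$ suffixes from the appropriate power of $Q$ gives an estimate $\tilde L(y)$ that is within $\xi$ of $L(y)$ with probability at least $1-\gamma$.*
2. *Let $\tilde\mu_i(x)\propto Q(x)e^{\tilde L(z_{<i}x)}$ and $Q'=\frac1t\sum_i\tilde\mu_i$. Then $Q'$ has full support. If these $tN$ estimates all have error at most $\xi$, then*

$$t\,\mathrm{KL}(P\|Q')\le t\,\mathrm{KL}(P\|\mathrm{pin}(\mu,z))+2t\xi.$$

*Proof.* Let $\tilde L(y)$ be the logarithm of the sample average of $e^{H(yY)}$. Adding a constant to $H$ does not change the error, so we may assume that $e^H\in[1,e^\Delta]$. Part 1 follows from Hoeffding's inequality, because $\ln$ is $1$-Lipschitz on $[1,\infty)$.

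For part 2, the numerator and the normalizer of $\tilde\mu_i$ are each correct to a factor of $e^{\pm\xi}$. Therefore $Q'\ge e^{-2\xi}\,\mathrm{pin}(\mu,z)$ pointwise. ∎

We call $Q'$ the *approximate pin* of $\mu$ at $z$.

## 4 Generalization from Random Pinning

### 4.1 Small Domains

*Proof of Theorem 1.1.* Set

$$J=\left\lceil\frac{288\,t\ln N}{\Gamma}\right\rceil,\qquad b=\lceil\log_2(4/\beta)\rceil,\qquad \ell=bJ\Gamma,\qquad \xi=\frac1{288\,t}.$$

Let $q$ be the least odd integer that is at least $72\ln(8(k+\ell)/\beta)$. Reserve $bJ$ blocks of $t$ samples each. Give the other samples to the verifier of Theorem 2.2, with parameters $2(k+\ell)$, $\ell$ and $\beta/4$. Every estimate of $L$ uses accuracy $\xi$ and failure probability $\gamma=\beta/(4bJtN)$. The algorithm is given in Figure 1.

> **Figure 1: Answering adaptively-chosen estimators.**
>
> Start with $Q$ uniform and $H=0$. At all times, $\mu\propto Q^te^H$. For each query $\phi$, repeat the following round until an answer is returned.
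>
> 1. Draw $q$ tuples from $\mu$, and let $v$ be the median of their values under $\phi$.
> 2. Submit $\{\phi\le v\}$ to the verifier. If it is accepted, submit $\{\phi\ge v\}$. If both are accepted, return $v$.
> 3. *(Update.)* Otherwise let $E$ be the rejected event, and set $H\leftarrow H-\frac13\mathbf 1_E$.
> 4. *(End of a phase.)* After every $\Gamma$ updates, open the next block $Z$. Replace $Q$ by the approximate pin of $\mu$ at $Z$, and set $H\leftarrow0$.
> 5. *(End of an epoch.)* After every $J$ phases, reset $Q$ to uniform. After $b$ epochs, halt and report failure.

**Accuracy.** There are at most $k+\ell$ rounds and at most $\ell$ rejections. The analyst and the rest of our algorithm together form an analyst for the verifier, because the reserved blocks are independent of the verifier's samples. So the verifier is correct except with probability $\beta/4$. When it is correct, every returned answer satisfies (1).

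Consider one round. The set $B=\{a:\mu(\phi\le a)<5/12\}$ is closed downward and has $\mu(\phi\in B)<5/12$. If $v\in B$, then at least half of the $q$ values lie in $B$. By Hoeffding's inequality, this has probability at most $e^{-q/72}$. The other side is symmetric. Hence, except with probability $\beta/4$, every submitted event has $\mu(E)\ge5/12$.

Call an update *valid* if $\mu(E)-P^t(E)\ge1/12$. By the above and Lemma 3.3, with probability at least $1-3\beta/4$ all answers are correct, all updates are valid, and all estimates of $L$ are accurate.

**Termination.** Call an epoch *clean* if it is completed with valid updates and accurate estimates. We show that, conditioned on any history before an epoch, the epoch is clean with probability at most $1/2$. All $b$ epochs are then clean with probability at most $\beta/4$, which gives total failure probability at most $\beta$.

Fix such a history. Let $\Phi_j=t\,\mathrm{KL}(P\|Q)$ immediately after the $j$-th pin of the epoch, so that $\Phi_0\le t\ln N$. Let $C_j$ be the event that the first $j$ phases are completed with valid updates and accurate estimates. Let $A_j$ be the event that $C_{j-1}$ holds and phase $j$ makes $\Gamma$ valid updates. Then $C_J\subseteq C_j\subseteq A_j\subseteq C_{j-1}$.

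On $A_j$, Lemma 2.1 with $f=-\mathbf 1_E$ and $a=1/12$ shows that the distribution $\mu$ about to be pinned satisfies

$$\mathrm{KL}(P^t\|\mu)\le\Phi_{j-1}-\Gamma/72.$$

Both $A_j$ and $\mu$ are determined before the block $Z$ of phase $j$ is opened, so they are independent of it. Lemmas 3.3 and 3.1 now give

$$\begin{aligned}
\mathbb E[\Phi_j\mathbf 1_{C_j}]
&\le\mathbb E\left[\left(t\,\mathrm{KL}(P\|\mathrm{pin}(\mu,Z))+\tfrac1{144}\right)\mathbf 1_{A_j}\right]\\
&\le\mathbb E\left[\left(\Phi_{j-1}-\tfrac{\Gamma}{72}+\tfrac1{144}\right)\mathbf 1_{A_j}\right]\\
&\le\mathbb E[\Phi_{j-1}\mathbf 1_{C_{j-1}}]-\tfrac{\Gamma}{144}\Pr[C_J].
\end{aligned}$$

Summing over $j\le J$ and using $\Phi_J\ge0$, we obtain $\Pr[C_J]\le144\,t\ln N/(J\Gamma)\le1/2$.

**Samples.** Since $\Gamma\le t\log_2N$, we have $J=O(t\log N/\Gamma)$ and $\ell=O(t\log N\log(1/\beta))$. Since $k\ge t\log_2N$, we also have $\log((k+\ell)/\beta)=O(\log(k/\beta))$. The verifier therefore accounts for the first term of $n_0$, and the $bJt$ reserved samples account for the second.

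**Time.** At all times $-\Gamma/3\le H\le0$, and evaluating $H$ takes at most $\Gamma$ calls. To sample from $\mu$, draw $z\sim Q^t$ and accept it with probability $e^{H(z)}$. This takes at most $e^{\Gamma/3}$ trials in expectation. With a table of cumulative probabilities, a draw from $Q$ takes $O(\log N)$ steps.

Each of the at most $bJ$ pins needs $tN$ estimates, and each estimate needs $\lceil e^{2\Gamma/3}\xi^{-2}\ln(2/\gamma)\rceil$ evaluations of $H$. Since $e^{2/3}<2$, the stated time bound follows. ∎

### 4.2 Large Domains

When $N$ is too large for a table, we represent $Q$ by a density with respect to $\pi$. To keep rejection sampling fast we cap this density, as in the Bregman projections of [BHK09]. Capping loses no progress. We assume without loss of generality that $\pi$ has full support.

**Lemma 4.1.** *Suppose that $P\le C\pi$. Let $u:\mathcal X\to(0,\infty)$ and $w=\min(u,C)$, and suppose that $\pi[w]\le1$. If $Q'\propto\pi u$ and $Q''\propto\pi w$, then $\mathrm{KL}(P\|Q'')\le\mathrm{KL}(P\|Q')$.*

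*Proof.* The function $\ln(Q'/Q'')$ is a constant plus $\ln(u/w)$. The latter is nonnegative and vanishes outside $\{u>C\}$. On that set, $P\le C\pi\le Q''$. Hence

$$\mathrm{KL}(P\|Q'')-\mathrm{KL}(P\|Q')=P[\ln(Q'/Q'')]\le Q''[\ln(Q'/Q'')]\le0.\qquad∎$$

*Proof of Theorem 1.2.* Run Figure 1 with $\Gamma=\lfloor\log_2C\rfloor$, with $\pi$ in place of the uniform distribution, and with $\ln C$ in place of $\ln N$ in the definition of $J$. Halve both $\xi$ and $\beta$. Write $\Delta=\Gamma/3$.

We store $Q\propto\pi w$ through a program for a function $w:\mathcal X\to(0,C]$ with $1/4\le\pi[w]\le1$. Each epoch starts with $w=1$. Rejection sampling from $Q$ then takes at most $4C$ trials in expectation. Only the implementation of Step 4 changes.

For each $0\le i\le t$, draw and store $r$ suffixes from $Q^{t-i}$. Use them to define $\tilde L$ on all prefixes of length $i$. By Lemma 3.3 and a union bound, a value of $r$ that is polynomial in $C$, $t$, $\log N$ and $\log(1/\beta)$ makes $\tilde L$ accurate to $\xi$ on all $t(N+1)$ prefixes $Z_{<i}$ and $Z_{<i}x$. Define

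$$\rho(x)=\frac1t\sum_{i=1}^te^{\tilde L(Z_{<i}x)-\tilde L(Z_{<i})}\in[e^{-\Delta},e^{\Delta}].$$

Then $Q\rho$ is within a factor of $e^{\pm2\xi}$ of $\mathrm{pin}(\mu,Z)$. So the distribution $Q'\propto\pi w\rho$ satisfies $Q'\ge e^{-4\xi}\,\mathrm{pin}(\mu,Z)$. The resulting loss in the potential is at most $4t\xi=1/144$, as before.

Now let $w_c=\min(cw\rho,C)$. Try $c=e^{-\Delta},2e^{-\Delta},4e^{-\Delta},\dots$, estimating $\pi[w_c]$ to within $1/8$ each time. Stop when the estimate is at least $3/8$ or when $c\ge e^\Delta$. The final $c$ has the following two properties.

- We have $\pi[w_c]\ge1/4$. This follows from the estimate in the first stopping case, and from $w_c\ge w$ in the second.
- We have $\pi[w_c]\le1$. For the first value tried, $w_c\le w$. For any later one, $\pi[w_c]\le2\pi[w_{c/2}]\le1$.

Replace $w$ by $w_c$. This restores the invariant, and by Lemma 4.1 it causes no further loss. The accuracy and termination arguments of Theorem 1.1 now apply, with $\Phi_0\le t\ln C$ and with the estimates of $\pi[w_c]$ counted among those that must be accurate.

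To evaluate $w(x)$, evaluate the at most $J$ stored functions $\rho$ in order. Their suffixes are stored, so no recursive sampling occurs and the time is polynomial. Finally, cut off each rejection sampler after polynomially many trials. The unused failure probability $\beta/2$ covers these cutoffs and the estimates of $\pi[w_c]$. ∎

## 5 Privacy from Greedy Pinning

In this section $P=P_s$ is the empirical distribution of the dataset. An exact mean under $P^t$ is a sum of $n^t$ terms. We replace it by an estimate whose sensitivity is bounded for every outcome of its coins.

**Lemma 5.1.** *Let $u\le t$, and let $f:\mathcal X^u\to\mathbb R$ have width $\Delta$. There is a randomized estimate $\tilde P[f]$ that uses $rn$ evaluations of $f$ and has sensitivity $\Delta t/n$ for every fixing of its coins. It satisfies*

$$\Pr\left[\left|\tilde P[f]-P^u[f]\right|>\xi\right]\le2e^{-2r\xi^2/\Delta^2}.$$

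*Proof.* Index the records by $\mathbb Z_n$. For a uniform $I\in\mathbb Z_n^u$, form

$$\frac1n\sum_{a\in\mathbb Z_n}f(s_{I_1+a},\dots,s_{I_u+a}).$$

This has mean $P^u[f]$, and each record appears in at most $u$ of the $n$ terms. Average $r$ independent copies and apply Hoeffding's inequality. ∎

*Proof of Theorem 1.3.* Set

$$\ell=\left\lfloor\frac{4t\ln N}{\alpha^2}\right\rfloor+1,\qquad \xi=\frac{\alpha^2}{28\,t},\qquad \varepsilon_1=\frac{\varepsilon}{4\sqrt{\ell\ln(1/\delta)}},\qquad \varepsilon_2=\frac{\varepsilon_1}{\sqrt t}.$$

The algorithm is given in Figure 2. It forms at most $2(k+\ell)+2\ell tN$ estimates by sampling. Each uses fresh coins, and enough samples that all are accurate to $\xi$ except with probability $\beta/3$.

> **Figure 2: Answering queries privately.**
>
> Start with $Q$ uniform. Start AboveThreshold with privacy parameter $\varepsilon_1$ and threshold $3\alpha/4$. For each query $\phi$, repeat the following round until an answer is returned.
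>
> 1. Compute an estimate $v$ of $Q^t[\phi]$ by sampling from $Q^t$.
> 2. Compute $\tilde P[\phi]$. Submit $\sigma(\tilde P[\phi]-v)$ to AboveThreshold, first for $\sigma=1$ and then, if that is below, for $\sigma=-1$. If both are below, return $v$.
> 3. Otherwise take the sign $\sigma$ that was above. Set $H=2\alpha\sigma\phi$ and $\mu\propto Q^te^H$.
> 4. For $i=1,\dots,t$, choose $z_i\in\mathcal X$ by the exponential mechanism with privacy parameter $\varepsilon_2$. The score of $x$ is $\tilde P[H(z_{<i}x\,\cdot)]-\tilde L(z_{<i}x)$.
> 5. *(Update.)* Replace $Q$ by the approximate pin of $\mu$ at $z$. If this is the $\ell$-th update, halt and report failure. Otherwise restart AboveThreshold.

**Privacy.** Fix the coins of the analyst and of all sampling estimates. These coins are independent of the dataset. The queries, the distributions $Q$, the answers $v$ and the values $\tilde L$ are then functions of the earlier outputs of AboveThreshold and the exponential mechanism.

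By Lemma 5.1, the values in Step 2 have sensitivity $t/n$ and the scores in Step 4 have sensitivity $2\alpha t/n$. There are at most $\ell$ runs of AboveThreshold, each followed by $t$ selections. So Theorem 2.3 applies with

$$V=\ell\varepsilon_1^2+\ell t\varepsilon_2^2=\frac{\varepsilon^2}{8\ln(1/\delta)}.$$

The resulting privacy parameter is at most $\varepsilon^2/16+\varepsilon/2\le\varepsilon$. Averaging over the fixed coins preserves the guarantee. It continues to hold if every $Q$ is published.

**Accuracy.** Put $K=2(k+\ell)$, and suppose that

$$n\ge\frac{96\,t}{\alpha\varepsilon_1}\ln\frac{6K\ell}{\beta}
\qquad\text{and}\qquad
n\ge\frac{112\,t^{5/2}}{\alpha\varepsilon_1}\ln\frac{3\ell tN}{\beta}. \tag{4}$$

Since $1/\varepsilon_1=O(\sqrt{t\log N\log(1/\delta)}/(\alpha\varepsilon))$, the stated $n_0$ ensures (4).

By Theorem 2.3, the first condition makes all runs of AboveThreshold accurate to $\alpha/12$, except with probability $\beta/3$. The second makes every selection come within $\xi$ of the best score, except with probability $\beta/3$. Assume that these events hold and that all sampling estimates are accurate. Note that $\xi\le\alpha/12$.

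If a round returns $v$, then $|\tilde P[\phi]-v|\le5\alpha/6$. Therefore

$$|P^t[\phi]-v|\le\alpha\qquad\text{and}\qquad|P^t[\phi]-Q^t[\phi]|\le\alpha. \tag{5}$$

**Termination.** If a round makes an update, then

$$\sigma\left(P^t[\phi]-Q^t[\phi]\right)\ge\frac{3\alpha}4-\frac{3\alpha}{12}=\frac\alpha2.$$

Lemma 2.1 with $a=\alpha/2$ gives $\mathrm{KL}(P^t\|\mu)\le t\,\mathrm{KL}(P\|Q)-\alpha^2/2$.

Each score in Step 4 is within $2\xi$ of $G(z_{<i}x)$. So $z$ satisfies the hypothesis of Lemma 3.2 with error $5\xi$. By that lemma and Lemma 3.3, the new distribution $Q'$ satisfies

$$t\,\mathrm{KL}(P\|Q')\le\mathrm{KL}(P^t\|\mu)+7t\xi\le t\,\mathrm{KL}(P\|Q)-\frac{\alpha^2}4.$$

This potential starts at no more than $t\ln N$ and is never negative. There are therefore at most $4t\ln N/\alpha^2<\ell$ updates, and every query is answered.

**Time.** The functions $H$ have width at most $2$. Each of $t$, $1/\alpha$, $\log N$, $\log k$ and $\log(1/\beta)$ is $O(n)$. Thus $\ell$ and the cost of each estimate are polynomial in $n$, and the total time is $(k+N)\cdot\mathrm{poly}(n)$. ∎

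*Proof of Corollary 1.4.* Run Figure 2 with a budget of $k\ell$ queries, cycling through $\phi_1,\dots,\phi_k$. With probability at least $1-\beta$, the events in the preceding proof hold and there are fewer than $\ell$ updates. One of the first $\ell$ passes then makes no update. Output the distribution $Q$ used in that pass. By (5), it is accurate for all $k$ queries. Replacing $k$ by $k\ell$ changes neither of the stated bounds. ∎
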